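# Coflow Scheduling in Input-Queued Switches: Exact Delay Asymptotics for Light and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coflow is a set of parallel flows that counts as delivered only when its last packet leaves. Liang and Modiano showed that an $N\times N$ input-queued switch can achieve mean coflow-level delay $O(\log N)$ under Poisson arrivals and independent light-tailed flow sizes. They left heavy tails open. We determine the leading term of the optimal delay, including its constant, for independent flow sizes and any fixed load $\rho<1$.

If the port loads converge, along with their exponential moments, to a light-tailed variable $B$, the optimum is $(1/\theta^*+o(1))\log N$. Here $\theta^*=\sup\{s>0:\lambda\log\mathbb E e^{sB}<s\}$ and $\lambda$ is the arrival rate. The arrival counts need only be i.i.d. with finite variance. If arrivals are Poisson and every port sees the same regularly varying flow-size tail, of index $\alpha>1$, the optimum is
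$$(1+o(1))\,b_N\,\Gamma(1-1/\alpha)\,(1-\rho)\sum_{k\ge1}\rho^{k-1}k^{1/\alpha},$$
where $b_N=N^{1/\alpha+o(1)}$ is the point at which that tail falls to $1/N$. If the common tail is instead lognormal or heavy-tailed Weibull, the optimum is $(1+o(1))b_N$. Our policies are online, and our lower bounds also bind schedulers that know the future.

## I. Introduction

Between two stages of a data-parallel job, many machines exchange data at once, and the job resumes when the slowest transfer ends. The coflow abstraction [2] treats these transfers as one object. Its *coflow-level delay* runs from its arrival to the departure of its last packet.

Liang and Modiano [1] studied this delay in a large input-queued switch. Their main theorem states that Coflow-Aware Batching (CAB) has mean delay $O(\log N)$ for Poisson arrivals and independent light-tailed flows. They show by example that this order can be necessary.

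Two gaps remain. Their lower bounds count only the time needed to send a coflow through an empty switch, so they do not measure the cost of congestion. Their policy also has no guarantee for heavy-tailed flows.

We close both gaps under the traffic assumptions of Section IV, keeping the load fixed as $N\to\infty$. Our contributions are the following.

- We prove load-dependent lower bounds that hold for every schedule, even one computed with knowledge of all future arrivals.

- For independent light-tailed flows whose busiest ports have a common limit law, we show that the optimal coefficient of $\log N$ is $1/\theta^*$. The *List-Coloring Batching* (LCB) policy attains it without traffic statistics. Poisson arrivals are not required, and the upper bound also covers correlated flows placed on uniformly random ports.

- For independent heavy-tailed flows, with Poisson arrivals and the same size profile at every port, we determine the optimum for two classes of tails. They include all power laws of index $\alpha>1$, even those with infinite variance. For power laws the optimum is approached by the *Hold-and-Fill Batching* (HFB) policy.

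**Table I. Mean coflow-level delay at fixed load**

| Traffic | Liang and Modiano [1] | Optimum (this paper) |
|---|---|---|
| Light tails (L) | $O(\log N)$, tight in an example | $(1/\theta^*+o(1))\log N$ |
| Power laws (H1) | $\Omega(N^{1/\alpha})$ in an example; no policy | $(c(\alpha,\rho)+o(1))\,b_N$, see (4) |
| Intermediate tails (H2) | No policy | $(1+o(1))\,b_N$ |

Sections II and III cover earlier work and tools, and Section IV gives the model. Section V proves the lower bounds. Sections VI and VII give the matching policies, and Section VIII concludes.

## II. Related Work

**Coflow Scheduling.** The closest work is [1], whose batching policy develops that of Neely, Modiano and Cheng [4]. We also use frames, and we follow both papers in reserving a few slots for exceptional traffic. Much of the later theory concerns offline approximation of weighted completion time. Cherniavskii et al. [3] obtain factor 2.77 without release dates and 3.17 with them. They handle release dates by giving each packet a list of consecutive slots and applying Galvin's coloring method [11]. LCB uses lists of this kind online, and our analysis controls how waiting spreads between ports from one batch to the next.

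**Delay Scaling in Switches.** The joint dependence of packet backlog on $N$ and $\rho$ is studied in [5], [6], [7]. For uniform Bernoulli traffic, Ameen and Wang [7] bring the exponent of $1/(1-\rho)$ arbitrarily close to one, with nearly linear dependence on $N$. These results concern the average packet and do not determine the delay of the last packet of a coflow.

**Fork-Join Queues.** A switch with diagonal traffic is a fork-join queue, for which logarithmic delay under FIFO is classical [8]. Schol, Vlasiou and Zwart [9] identified the constant $1/\theta^*$ for the longest FIFO waiting time in that system. They studied a heavy-tailed FIFO model in [10]. We show that no scheduler improves on $1/\theta^*$, and that it remains attainable under matching constraints. We know of no earlier counterpart to the optimal power-law constant.

## III. Preliminaries

### A. Notation

Logarithms are natural, $x^+=\max(x,0)$, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Unless stated otherwise, asymptotic notation refers to $N\to\infty$ with the load and all accuracy parameters fixed.

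### B. Mathematical Tools

**(1) Edge coloring.** By König's theorem, a bipartite multigraph of maximum degree $D$ splits into $D$ matchings. We also need the following theorem of Borodin, Kostochka and Woodall [12].

> If each edge $uv$ of a bipartite multigraph has a list of at least $\max(\deg u,\deg v)$ colors, then there is a proper edge coloring in which every edge receives a color from its list.

**(2) Kingman's bound [13].** Let $R_1=0$ and $R_{k+1}=(R_k+Y_k)^+$, where the $Y_k$ are i.i.d. with mean $-m<0$. Then $\mathbb ER_k\le \operatorname{Var}(Y_1)/(2m)$.

**(3) Cramér's theorem [14].** Let $S_m$ be a sum of $m$ bounded i.i.d. variables with log moment generating function $\tilde\Lambda$. For $\theta>0$ and $a=\tilde\Lambda'(\theta)$,
$$\lim_{m\to\infty}m^{-1}\log\mathbb P[S_m\ge am]=-(\theta a-\tilde\Lambda(\theta)).$$

**(4) Marcinkiewicz–Zygmund inequality [15].** A sum of $n$ independent centered variables, each of $L^8$ norm at most one, has $L^8$ norm at most $C\sqrt n$ for an absolute constant $C$.

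**(5) Regular variation [16].** Let $G$ be positive and nonincreasing, with $G(yx)/G(x)\to y^{-\alpha}$ as $x\to\infty$ for all $y>0$, where $\alpha>1$. Then $G(x)=x^{-\alpha+o(1)}$ and $\int_x^\infty G\sim xG(x)/(\alpha-1)$.

## IV. System Model

### A. Network Model

The switch has $N$ inputs and $N$ outputs, together called *ports*. A *link* $uv$ is an unordered input-output pair. In each slot $t=1,2,\dots$ the switch picks a matching and sends one packet on each of its links. Packets on a link may be sent in any order. The switch starts empty.

### B. Coflow Traffic

The numbers $A_t$ of coflows arriving in successive slots are i.i.d., with mean $\lambda>0$ and variance $\sigma^2<\infty$. Their law does not depend on $N$. Coflows are independent copies of a nonnegative integer matrix $\mathbf X=(X_{uv})$, independent of the counts. Each entry is a *flow*, possibly of size zero. Write
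$$B_v=\sum_uX_{uv},\qquad Z=\max_{uv}X_{uv}.$$

A coflow arriving in slot $t$ is revealed at the end of that slot. If its last packet is sent in slot $t'$, its delay is $t'-t$. An empty coflow has delay zero. The mean delay of a policy is
$$\overline W=\limsup_{n\to\infty}\frac1{\lambda n}\,\mathbb E[\text{total delay of the coflows arriving in slots }1,\dots,n].$$
Let $W_N^*$ be the infimum of $\overline W$ over online policies.

**Assumption (L): light tails.** The flow sizes are independent. There is a fixed nonnegative integer variable $B$ such that $\rho=\lambda\mathbb EB<1$ and $\Lambda(s)=\log\mathbb Ee^{sB}$ is finite for some $s>0$. Put
$$\theta^*=\sup\{s>0:\lambda\Lambda(s)<s\}\in(0,\infty],$$
with the convention $1/\infty=0$. We require:

- **(L1)** $\limsup_N\max_v\log\mathbb Ee^{sB_v}\le\Lambda(s)$ for $0<s<\theta^*$.
- **(L2)** On some set of $N^{1-o(1)}$ inputs, $B_v$ converges in law to $B$, uniformly in $v$.

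Thus $B$ describes the busiest ports, and the others may be lighter. By convexity, $\lambda\Lambda(s)<s$ for $0<s<\theta^*$, and $\lambda\Lambda(s)>s$ for $s>\theta^*$.

**Assumption (H): heavy tails.** The counts $A_t$ are Poisson and the flow sizes are independent. There is a positive function $G$, not depending on $N$, such that every port $v$ satisfies
$$\sum_u\mathbb P[X_{uv}>x]=G(x),\qquad x\ge0.$$
Put $\beta=\int_0^\infty G$ and assume $\rho=\lambda\beta<1$. Let $b=b_N$ be the least integer $b\ge0$ with $G(b)\le1/N$. We consider two cases of (H).

- **(H1)** $G(yx)/G(x)\to y^{-\alpha}$ as $x\to\infty$ for all $y>0$, where $\alpha>1$.
- **(H2)** $G(yx)/G(x)\to0$ as $x\to\infty$ for all $y>1$. Also, with $H=-\log G$, the sequence $H(m)/m$, $m\in\mathbb N$, is eventually nonincreasing and tends to zero.

For example, take any doubly stochastic matrix $(q_{uv})$. Let $X_{uv}$ be a copy of a fixed size variable with probability $q_{uv}$, and zero otherwise. Then $G$ is the tail of that variable. This includes both diagonal and uniform traffic. Case (H2) covers discretized lognormal sizes and discretized Weibull sizes of shape less than one.

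Under (H), for $\theta,\ell>0$,
$$\sum_u\log\mathbb Ee^{\theta\min(X_{uv},\ell)}\le\sum_u\big(\mathbb Ee^{\theta\min(X_{uv},\ell)}-1\big)=\theta\int_0^\ell e^{\theta x}G(x)\,dx. \tag{1}$$
We also write
$$\mu(\ell)=\sum_u\mathbb E[X_{uv};X_{uv}>\ell]=\ell G(\ell)+\int_\ell^\infty G. \tag{2}$$

Under (H1), we have $b=N^{1/\alpha+o(1)}$ and $NG(zb)\to z^{-\alpha}$ for $z>0$. The probabilities $\mathbb P[X_{uv}>zb]$ sum to $NG(zb)$ and tend to zero uniformly. Hence
$$\mathbb P[Z\le zb]\to F(z):=\exp(-z^{-\alpha}), \tag{3}$$
where we set $F(0)=0$. Define the decreasing function $f=(1-F)/(1-\rho F)$ and the constant
$$c(\alpha,\rho)=\int_0^\infty f(z)\,dz=\Gamma(1-1/\alpha)(1-\rho)\sum_{k\ge1}\rho^{k-1}k^{1/\alpha}. \tag{4}$$
The second equality follows by integrating $f=(1-\rho)\sum_{k\ge1}\rho^{k-1}(1-F^k)$.

## V. Lower Bounds on Coflow-level Delay

Let $Q(t)$ count the coflows that have arrived and are unfinished at the end of slot $t$. A coflow with delay $w$ is counted in exactly $w$ slots, so
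$$\overline W\ge\lambda^{-1}\liminf_{t\to\infty}\mathbb EQ(t). \tag{5}$$
A scheduler can choose which coflows to finish. We therefore bound $Q(t)$ through properties that hold simultaneously for all subsets of the recent arrivals.

**Theorem 1.** *Any sequence of schedules, including schedules that depend on future arrivals, satisfies:*

1. *$\liminf_N\overline W/\log N\ge1/\theta^*$ under (L);*
2. *$\liminf_N\overline W/b_N\ge c(\alpha,\rho)$ under (H1);*
3. *$\liminf_N\overline W/b_N\ge1$ under (H2).*

*Proof of part 1.* We may assume $\theta^*<\infty$. Fix $s>\theta^*$ and $\delta\in(0,1)$.

Let $\tilde B$ be $\min(B,M)$ times an independent Bernoulli variable of mean $1-1/M$. Choose the integer $M$ so large that the log moment generating function $\tilde\Lambda$ of $\tilde B$ satisfies $\lambda\tilde\Lambda(s)>s$. For large $N$, the load of each input in (L2) stochastically dominates $\tilde B$.

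Since $\lambda\tilde\Lambda'(0)<1$, there is $\theta\in(0,s)$ with $\lambda\tilde\Lambda(\theta)=\theta$. Convexity gives $a:=\tilde\Lambda'(\theta)>1/\lambda$. Set
$$I=\theta(a-1/\lambda),\qquad m=\lfloor(1-\delta)(\log N)/I\rfloor,\qquad w=\lceil am\rceil-1 .$$

Fix $m$ coflows. By Cramér's theorem, they bring at least $am$ packets to a given input in (L2) with probability at least $N^{-1+\delta-o(1)}$. Different inputs are independent. So for large $N$, the probability that no input receives that many packets is at most $\exp(-N^{\delta/2})$.

Now fix $t\ge w$. With probability $1-o(1)$, slots $t-w+1,\dots,t$ contain $(1+o(1))\lambda w=O(\log N)$ arrivals. These have only $N^{O(1)}$ subsets. Condition on the arrival counts and take a union bound. With probability $1-o(1)$, every $m$ of these coflows bring more than $w$ packets to some input.

On that event, no schedule finishes $m$ of them by slot $t$. Uniformly in $t\ge w$, therefore,
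$$\mathbb EQ(t)\ge(1-o(1))(\lambda a-1)m=(1-o(1))\frac{\lambda(1-\delta)\log N}{\theta}.$$
Apply (5) and $\theta<s$. Then let $s\downarrow\theta^*$ and $\delta\downarrow0$. ∎

*Proof of part 2.* Fix $\eta>0$ and an integer $J$. Let $T=\lfloor\eta b\rfloor$ and $t\ge JT$. For $i\le J$, *block $i$* consists of the coflows arriving in slots $t-iT+1,\dots,t-(i-1)T$.

Call a coflow *big* if $Z>\eta b$. The *critical input* of a big coflow is the input of its largest flow, with ties broken by a fixed rule. We claim that, with probability $1-o(1)$, the following hold for all $i\le J$.

**(a)** Uniformly in $z\in[0,\infty]$, block $i$ contains $\lambda TF(z)+o(T)$ coflows with $Z\le zb$.

**(b)** After $o(T)$ of them are discarded, the big coflows of block $i$ have distinct critical inputs.

**(c)** Let $h=\lceil T/\sqrt{\log T}\rceil$. For every set $S$ of coflows from blocks $1,\dots,i-1$, fewer than $h$ of the critical inputs of block $i$ receive less than $\beta|S|-T$ packets from $S$.

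For (a), apply (3) and Chebyshev's inequality on a finite grid, then use monotonicity and the continuity of $F$. For (b), the expected number of pairs sharing a critical input is at most
$$(\lambda T)^2NG(\eta b)^2=O(b^2/N)=o(T),$$
and Markov's inequality applies.

For (c), condition on the arrival counts and on the matrices of block $i$. We may assume that the blocks contain at most $n=2\lambda JT$ coflows in total. Fix $S$ and an input, and truncate each flow at $\sqrt T$. For large $N$, the truncated load from $S$ has mean
$$|S|\int_0^{\sqrt T}G\ge\beta|S|-T/2$$
and variance at most $n\beta\sqrt T$. It therefore falls below $\beta|S|-T$ with probability $O(T^{-1/2})$, independently across inputs. A union bound over $S$ and over sets of $h$ critical inputs gives failure probability at most $4^n\,O(T^{-1/2})^h=o(1)$.

Assume (a)–(c) and consider any schedule. Let $S_i$ be the coflows of block $i$ that are finished by slot $t$. Put
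$$x_i=\frac{|S_i|}{\lambda T},\qquad y_i=\eta\sum_{j\le i}(1-\rho x_j),\qquad y_0=0.$$
By (a), $x_i\le1+o(1)$. Hence the $y_i$ increase and $y_J\ge J\eta(1-\rho)-o(1)$.

All coflows in $S_i$ and in $S=S_1\cup\dots\cup S_{i-1}$ are served within the same $iT$ slots. By (b) and (c), all but $o(T)$ big coflows in $S_i$ must therefore satisfy
$$Z\le iT-\beta|S|+T\le(y_{i-1}+2\eta)b.$$
The bound $Z\le(y_{i-1}+2\eta)b$ also holds for coflows that are not big. Thus (a) gives $x_i\le F(y_{i-1}+2\eta)+o(1)$.

The map $x\mapsto(1-x)/(1-\rho x)$ is decreasing and Lipschitz on a neighborhood of $[0,1]$. It follows that
$$\eta(1-x_i)=(y_i-y_{i-1})\frac{1-x_i}{1-\rho x_i}\ge\int_{y_{i-1}+2\eta}^{y_i+2\eta}f-o(1).$$
Summing over $i$ gives
$$\frac{Q(t)}{\lambda b}\ge\sum_{i\le J}\eta(1-x_i)-o(1)\ge\int_{2\eta}^{J\eta(1-\rho)}f-o(1).$$
All estimates are uniform in $t\ge JT$. Apply (5), let $J\to\infty$, and then let $\eta\downarrow0$. ∎

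*Proof of part 3.* The delay of a coflow is at least $Z$. For fixed $\delta\in(0,1)$, the inequality $N>1/G(b-1)$ gives
$$\mathbb P[Z\le(1-\delta)b]\le e^{-NG((1-\delta)b)}\le\exp\Big(-\frac{G((1-\delta)b)}{G(b-1)}\Big)\to0.$$
Let $\delta\downarrow0$. ∎

## VI. Scheduling Light-Tailed Coflows

CAB uses frames long enough that, with high probability, no port overflows. LCB uses much shorter frames and lets each port fall behind by its own amount.

### A. List-Coloring Batching (LCB) Policy

---

**Setup.** Frame $k$ consists of slots $(k-1)T+1,\dots,kT$. Each port keeps a *horizon* $h_v$, initially zero.

**Notation.** The packets arriving in frame $k$ form a bipartite multigraph, with degrees $D_v$ and adjacency relation $\sim$.

**Procedures** (at the end of frame $k$).

1. Give each new packet on link $uv$ the list of slots
$$kT+\max(h_u,h_v)+\{1,\dots,\max(D_u,D_v)\}.$$
2. Properly color the multigraph from these lists, and book each packet for its color.
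3. Let $g_v$ be the largest of $h_v$ and the numbers $\max(h_u,h_v)+\max(D_u,D_v)$ for $u\sim v$. Replace each $h_v$ by $(g_v-T)^+$.

---

The coloring exists by [12]. By induction, just before step 1 no slot after $kT+h_v$ is booked at $v$. So new bookings never conflict with old ones.

### B. Performance of the LCB Policy

The following bound holds for every $N$ and permits any dependence within a coflow.

**Theorem 2.** *Let $\theta>0$, and let $L,\kappa<\infty$ satisfy, for every port $u$,*
$$\log\mathbb Ee^{\theta B_u}\le L,\qquad \mathbb E\sum_{v:X_{uv}>0}\big(e^{\theta B_u}+e^{\theta B_v}\big)\le\kappa .$$
*Suppose that $\Delta:=\theta-\lambda L>0$ and*
$$1+\log(2+4\kappa\lambda T)\le\Delta T/2. \tag{6}$$
*Then LCB satisfies*
$$\overline W\le\frac{\log(4N)}{\theta}+2T+\frac{\sigma^2}{\lambda^2}\Big(1+\frac\theta\Delta\Big).$$

In two natural cases $\kappa$ does not grow with $N$.

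**Lemma 1.** *If the flow sizes are independent, one may take $\kappa=2Le^L/(1-e^{-\theta})$. If the law of $\mathbf X$ is invariant under permutations of its rows and of its columns, one may take $\kappa=2\max_v\mathbb E[B_ve^{\theta B_v}]$.*

*Proof.* See Appendix A. ∎

**Corollary 1 (Optimal Delay for Light Tails).** *Under (L),*
$$W_N^*/\log N\to1/\theta^*.$$
*LCB attains this limit whenever $T\to\infty$ and $T=o(\log N)$. Its upper bound also holds under (L1) alone for dependent flow sizes whose joint law is invariant under row and column permutations.*

### C. Proof of Theorem 2 and Corollary 1

Let $n_k$ be the number of coflows arriving in frame $k$. Write $\mathbb E'$ for expectation conditional on all arrival counts. Let $h_v(k)$ be the horizon used in step 1 for frame $k$, and let $g_v(k)$ be the value computed in step 3. Set
$$\phi_k=\mathbb E'\sum_ve^{\theta h_v(k)},\qquad\psi_k=\mathbb E'\sum_ve^{\theta g_v(k)}.$$

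**Step 1: Bound the effect of one batch.**

Replacing maxima of exponentials by sums gives
$$\sum_ve^{\theta g_v}\le\sum_ue^{\theta h_u}\Big[1+2\sum_{v\sim u}\big(e^{\theta D_u}+e^{\theta D_v}\big)\Big].$$
If $v\sim u$, one of the $n_k$ new coflows has $X_{uv}>0$. Sum over the choice of that coflow and use the independence of the others. This yields
$$\mathbb E'\sum_{v\sim u}\big(e^{\theta D_u}+e^{\theta D_v}\big)\le n_k\kappa e^{(n_k-1)L}.$$
Given the counts, the new batch is independent of the horizons. Since $L\ge0$, we obtain $\psi_k\le(1+2\kappa n_k)e^{n_kL}\phi_k$.

Define
$$a=L+\frac1{\lambda T},\qquad\xi_k=an_k+\log(2+4\kappa\lambda T).$$
Using $1+2\kappa n\le(1+2\kappa\lambda T)e^{n/(\lambda T)}$ and the horizon update, we get
$$\psi_k\le\tfrac12e^{\xi_k}\phi_k,\qquad\phi_{k+1}\le2N+e^{-\theta T}\psi_k. \tag{7}$$

**Step 2: Compare with a single queue.**

Let $R_1=0$ and $R_{k+1}=(R_k+\xi_k-\theta T)^+$. Induction in (7) gives $\phi_k\le4Ne^{R_k}$.

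By (6), $\mathbb E\xi_k\le\theta T-\Delta T/2$. In particular $a\le\theta/\lambda$, so $\operatorname{Var}(\xi_k)\le\theta^2\sigma^2T/\lambda^2$. Kingman's bound gives
$$\mathbb ER_k\le\frac{\theta^2\sigma^2}{\lambda^2\Delta}. \tag{8}$$

**Step 3: Bound the delay.**

Every coflow of frame $k$ has delay at most $T+\max_vg_v(k)$. By Jensen's inequality,
$$\mathbb E'\max_vg_v(k)\le\frac{\log\psi_k}{\theta}\le\frac{\log(4N)+R_k+\xi_k}{\theta}.$$
Multiply by $n_k/(\lambda T)$ and take expectations. The variable $R_k$ is independent of $n_k$, and
$$\frac{\mathbb E[n_k\xi_k]}{\lambda T}=\mathbb E\xi_k+\frac{a\sigma^2}\lambda\le\theta T+\frac{\theta\sigma^2}{\lambda^2}.$$
Together with (8), this proves Theorem 2.

**Step 4: Pass to the limit.**

Fix $0<\theta<\theta^*$ and $L$ with $\Lambda(\theta)<L<\theta/\lambda$. By (L1), this $L$ is valid for large $N$. Lemma 1 gives $\kappa=O(1)$. In the permutation-invariant case this uses $xe^{\theta x}\le e^{sx}/(s-\theta)$ for some $s\in(\theta,\theta^*)$.

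Condition (6) eventually holds because $T\to\infty$. Hence $\limsup_N\overline W/\log N\le1/\theta$. Let $\theta\uparrow\theta^*$. Under (L), Theorem 1 supplies the matching lower bound. ∎

### D. Discussion

**Comparison with CAB.** The simulations in [1] use $\lambda=0.3$ and geometric flows of mean $2.5/N$. Then $B$ is Poisson with mean $2.5$, and $\theta^*$ is the positive root of $0.75(e^\theta-1)=\theta$. The optimal coefficient of $\log N$ is therefore about $1.82$. The frame length prescribed in [1] exceeds $280\log N$ for large $N$. Without its heuristic refinements, CAB makes the average coflow wait about half a frame before service can begin.

**Choosing the frame length.** The choice $T=\lceil\sqrt{\log N}\,\rceil$ is asymptotically optimal and needs no statistics. For independent flows with known $\theta$ and $L$, condition (6) also gives a frame length that does not depend on $N$.

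## VII. Scheduling Heavy-Tailed Coflows

Under a power law, the delay of a coflow is governed by its largest flows. Its small flows can wait for about as long at no cost. HFB spends this slack only at ports where a large flow has recently arrived, and gives the freed capacity to that flow.

Throughout this section we assume (H). We bound $\overline W$ by adding an independent *tagged* coflow to an arbitrary slot $t_0$, at a uniformly random position among that slot's arrivals. Write $\mathbb E^\circ$ for expectation in this system. By the Mecke formula [17], the expected sum of any nonnegative quantity over the coflows of slot $t_0$ equals $\lambda$ times its tagged expectation. All bounds below are uniform in $t_0$.

### A. A Side Lane for Large Flows

Fix integers $r\ge2$, $\ell\ge1$ and $K\ge0$. A flow is *large* if its size exceeds $\ell$, and *small* otherwise. Slots divisible by $r$ form the *side lane*. The others are *main slots*.

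An online policy may move the remainder of a large flow to the lane exactly $K$ slots after its arrival. In each lane slot, the flows in the lane are scanned from the newest arrival to the oldest. A flow sends one packet if both its ports are still free.

**Lemma 2.** *Let $\mu=\mu(\ell)$ and suppose $4r\lambda\mu\le1$. Let $\Theta$ be the sum of the times that the tagged coflow's flows spend in the lane. Let $V$ be the total original size of those that enter it. Then*
$$\mathbb E^\circ\Theta\le2r\,\mathbb E^\circ V+2rNG(\ell)\big(1+2\mu+2\mu\lambda(K+1)\big). \tag{9}$$

*Proof.* We adapt the busy-period argument for preemptive last-come-first-served queues.

Suppose the tagged flow on $uv$ enters the lane and stays for $\Theta_{uv}$ slots. Let $V_{uv}$ be the total size of the other large flows that touch $u$ or $v$ and arrive in slots $t_0,\dots,t_0+K$. Let $I_i$ be the corresponding total for slot $t_0+K+i$. Then $\mathbb EI_i\le2\lambda\mu\le1/(2r)$.

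Until the tagged flow finishes, every lane slot serves it or one of these flows. With $S=\min(\Theta_{uv},n)$, we therefore have
$$S/r-1\le X_{uv}+V_{uv}+\sum_{i\le S}I_i.$$
The event $\{S\ge i\}$ is determined before $I_i$ is revealed. Take expectations given the history at entry, and let $n\to\infty$. The conditional mean of $\Theta_{uv}$ is at most $2r(X_{uv}+V_{uv}+1)$.

Finally, $V_{uv}$ is independent of $X_{uv}$ and has mean at most $2\mu(1+\lambda(K+1))$. Entry requires $X_{uv}>\ell$, and these probabilities sum to $NG(\ell)$. Summing over links proves (9). ∎

### B. Hold-and-Fill Batching (HFB) Policy

Assume (H1) and fix an accuracy $\epsilon\in(0,1)$.

---

**Setup.** Put
$$\gamma=\frac{1-\rho}2,\qquad\delta=\frac{\epsilon(1-\rho)}6,\qquad r=\lceil1/\delta\rceil.$$
Define $0=z_0<z_1<\cdots$ by
$$z_i-z_{i-1}=\epsilon\,(1-\rho F(z_i)). \tag{10}$$
Each equation has a unique solution, by monotonicity and continuity, and $z_i\ge i\epsilon(1-\rho)$.

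The frame length $T$ is the least multiple of $r$ with $T\ge(1+\epsilon)\epsilon b$. Each frame has $T'=T-T/r$ main slots. Set $K=(J+1)T$ and $\ell=\lfloor\zeta b\rfloor$. The integer $J$ and the number $\zeta\in(0,z_1)$ are constants chosen in the proof.

**Notation.** The *class* of a coflow is the least $d\in\{1,\dots,J\}$ with $Z\le z_db$, or $J+1$ if there is none. The *hold* on link $uv$ in slot $t$ is
$$p_{uv}(t)=\max_s\,(2K-\gamma(t-s))^+.$$
The maximum is over slots $s<t$ in which a large flow arrived at $u$ or at $v$. The hold is zero if there is no such slot.

**Procedures.**

1. *Hold.* A small flow on $uv$ that arrives in slot $t$ with a class-$d$ coflow is released in slot $\lfloor t+\min(dT,p_{uv}(t))\rfloor$.
2. *Fill.* At the end of frame $k$, put all small flows released in that frame into batch $k$. Then add packets of waiting large flows, one at a time, for as long as possible. A packet may be added if each of its ports has fewer than $T'-1$ packets in the batch.
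3. *Serve.* Use the main slots to serve the batches in FIFO order. By König's theorem, a batch needs as many slots as its largest port load.
4. *Move.* Packets of a large flow that are still unbatched $K$ slots after its arrival go to the side lane.

---

### C. Performance for Heavy Tails

**Theorem 3 (Optimal Delay for Heavy Tails).**

1. *Under (H1), $W_N^*/b_N\to c(\alpha,\rho)$. For each $\epsilon\in(0,1)$, HFB with suitable $J$ and $\zeta$ satisfies*
$$\limsup_N\overline W/b_N\le(1+\epsilon)\big(c(\alpha,\rho)+4\epsilon\big)+\epsilon. \tag{11}$$
2. *Under (H2), $W_N^*/b_N\to1$.*

Part 2 combines LCB with the side lane and is proved in Appendix B.

**Remark.** The mean of the limit law $F$ is $\Gamma(1-1/\alpha)$. By (4), congestion multiplies it by $\mathbb E[Y^{1/\alpha}]$, where $Y$ is geometric on $\{1,2,\dots\}$ with mean $1/(1-\rho)$. As $\rho\uparrow1$, the variable $(1-\rho)Y$ tends to a unit exponential, so
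$$c(\alpha,\rho)\sim\frac{\pi/\alpha}{\sin(\pi/\alpha)}\,(1-\rho)^{-1/\alpha}.$$

### D. Proof of Theorem 3, Part 1

By Theorem 1, it suffices to prove (11).

**Step 1: Show that the small traffic concentrates.**

The *skeleton* consists of the arrival counts and the positions and sizes of all large flows. It determines the holds. Since $\ell\le z_1b$, it also determines the classes, and hence all release slots. Given the skeleton, the small flow sizes are independent, and each one on link $uv$ is stochastically dominated by $\min(X_{uv},\ell)$.

**Lemma 3.** *If $\zeta$ is small enough, the following holds for large $N$. Condition on the skeleton, and select small flows at one port, at most $n\le T/\beta$ on each link. Their total size exceeds $n\beta+\delta T/2$ with probability at most $N^{-65}$.*

*Proof.* We use a truncated exponential moment, as in the Fuk–Nagaev method [18]. Put $\nu=(\alpha-1)/2$ and $\theta=\nu\log(1+\ell)/\ell$.

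By concavity of the logarithm, $e^{\theta x}\le(1+x)^\nu$ on $[0,\ell]$. The function $(1+x)^\nu G(x)$ is integrable and $\theta\to0$. Dominated convergence gives $\int_0^\ell e^{\theta x}G(x)\,dx\to\beta$.

By (1) and the Chernoff bound, the probability in question is at most
$$e^{-\theta\delta T/4}\le(1+\ell)^{-\nu\delta\epsilon/(4\zeta)}.$$
Since $\ell=N^{1/\alpha+o(1)}$, a sufficiently small constant $\zeta$ proves the claim. ∎

**Step 2: Show that the main slots keep up.**

Let $Y_k$ be the number of main slots still needed for batches $1,\dots,k$ at the end of frame $k+1$.

**Lemma 4.** $\sup_k\mathbb EY_k^2=O(1)$.

*Proof.* Let $U_k\ge0$ be the amount by which the largest port load of the small flows in batch $k$ exceeds $T'-1$. Filling adds no excess, so
$$Y_k\le(Y_{k-1}+U_k-1)^+,\qquad Y_0=0. \tag{12}$$

Holds decrease by at most $\gamma$ per slot. Hence $t+\min(dT,p_{uv}(t))$ increases by at least $1-\gamma$ per slot. For a fixed link and class, the arrival slots that lead to release in frame $k$ thus form an interval of at most $T/(1-\gamma)+1$ slots. This interval lies in frames $k-J-1,\dots,k$.

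Let $\pi_d$ be the probability of class $d$. For any fixed interval $I$ in these frames, the number of class-$d$ arrivals is Poisson with mean $\lambda\pi_d|I|=O(T)$. It exceeds its mean by $T^{2/3}$ with probability $\exp(-\Omega(T^{1/3}))$. There are $O(T^2)$ pairs $(d,I)$.

Except with probability $O(N^{-64})$, every link therefore contributes at most
$$n=\lambda\Big(\frac T{1-\gamma}+1\Big)+(J+1)T^{2/3}$$
small flows to batch $k$. The event just used depends only on the skeleton.

Since $\rho/(1-\gamma)\le1-3\delta$ and $T'\ge(1-\delta)T$, we have $n\beta+\delta T/2\le T'-1$ for large $N$. Lemma 3 and a union bound over ports give $\mathbb P[U_k>0]=O(N^{-64})$.

Also, $U_k$ is at most $N\ell$ times the number of arrivals in these $J+2$ frames. So $\|U_k\|_{16}=O(N^3)$, and the Cauchy–Schwarz inequality gives
$$\|U_k\|_8\le\|U_k\|_{16}\,\mathbb P[U_k>0]^{1/16}=O(1/N).$$

The variable $U_k$ depends only on the arrivals in frames $k-m+1,\dots,k$, where $m=J+2+\lceil2(J+1)/\gamma\rceil$ is a constant. Split $S_j=U_k+\dots+U_{k-j+1}$ by index modulo $m$ into sums of independent variables. The Marcinkiewicz–Zygmund inequality gives $\|S_j-\mathbb ES_j\|_8=O(\sqrt j)$. Moreover $\mathbb ES_j\le j/2$ for large $N$. Iterating (12), we conclude that
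$$\mathbb EY_k^2\le\sum_{j=1}^k\mathbb E\big[((S_j-j)^+)^2\big]\le\sum_{j=1}^k\frac{\mathbb E|S_j-\mathbb ES_j|^8}{(j/2)^6}=O(1).\qquad∎$$

**Step 3: Show that large flows are usually on time.**

Let $k_0$ be the frame containing $t_0$.

**Lemma 5.** *Condition on the tagged flow on $uv$ having size $x$, where $\ell<x\le z_jb$ and $j\le J$. With probability $1-o(1)$, uniformly in $uv$ and $x$, all its packets enter batches numbered at most $k_0+j$.*

*Proof.* We account for three kinds of competing traffic at $u$ and $v$.

*Other large flows.* Only those arriving in $[t_0-K,t_0+K]$ can compete for batches $k_0+1,\dots,k_0+J$. The probability that there is one is $O(KG(\ell))=O(b/N)=o(1)$.

*Small flows that arrive by slot $t_0$ and are released after it.* Each arrives in some slot $t\in[t_0-K,t_0]$, on a link with a positive hold. That hold depends only on earlier slots. It is positive with probability at most $4\lambda KG(\ell)/\gamma=o(1)$. The expected total size of these flows is therefore $o(T)$. By Markov's inequality it is at most $\delta T/2$ with probability $1-o(1)$.

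*Small flows that arrive in slots $t_0+1,\dots,(k_0+J)T$.* Because of the tagged flow, each sees a hold of at least $K$. A flow of class $d$ is thus held for exactly $dT$ slots. If it is released in frame $k_0+i$, then $d\le i$ and it arrived in frame $k_0+i-d$.

For $1\le i\le J$, the number of untagged coflows with such a class and arrival frame is Poisson. By (3), its mean is
$$\lambda T\sum_{d\le i}\pi_d=\lambda TF(z_i)+o(T).$$
Apply Chebyshev's inequality to this count, and Lemma 3 to the untagged traffic. With probability $1-o(1)$, for every $i\le J$ these coflows bring at most $(\rho F(z_i)+\delta)T$ small packets to each of $u$ and $v$.

When all three estimates hold, the room for the tagged flow in batch $k_0+i$ is at least
$$
\begin{aligned}
T'-1-\big(\rho F(z_i)+\tfrac32\delta\big)T&\ge T\big(1-\rho F(z_i)-3\delta\big)\\
&\ge T(1-\epsilon/2)\big(1-\rho F(z_i)\big)\\
&\ge(z_i-z_{i-1})b.
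\end{aligned}
$$
The last step uses (10) and $(1+\epsilon)(1-\epsilon/2)\ge1$. Summing over $i\le j$ gives room for $z_jb\ge x$ packets. ∎

**Step 4: Combine the estimates.**

Let $d$ be the class of the tagged coflow. Call one of its large flows *late* if its size exceeds $z_Jb$, or if it is not entirely contained in batches up to $k_0+d$.

All other flows of the coflow lie in batches up to $k_0+d$. The packets of a late flow lie in batches up to $k_0+J+1$, or go to the side lane. Batch $k$ is finished by slot
$$\big(k+1+\lceil Y_k/T'\rceil\big)T\le(k+2)T+2Y_k.$$
The delay of the tagged coflow is therefore at most
$$(d+3)T+2\sum_{k=k_0}^{k_0+J+1}Y_k+K\cdot\#\{\text{late flows}\}+\Theta. \tag{13}$$

For the first term, (3), (10) and the monotonicity of $f$ give
$$\epsilon\,\mathbb E^\circ d\to\epsilon\sum_{i=0}^J(1-F(z_i))=\epsilon+\sum_{i=1}^J(z_i-z_{i-1})f(z_i)\le\epsilon+c(\alpha,\rho).$$
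So that term has mean at most $(1+\epsilon)(c(\alpha,\rho)+4\epsilon)b+o(b)$.

For the second term, the Mecke formula, the Cauchy–Schwarz inequality and Lemma 4 give
$$\mathbb E^\circ Y_k=\mathbb E[A_{t_0}Y_k]/\lambda=O(1).$$

Only late flows enter the lane. Since $NG(\ell)=O(1)$, $\mu(\ell)\to0$ and $K=O(b)$, Lemma 2 bounds the mean of the last two terms of (13) by
$$\mathbb E^\circ\sum_{uv\text{ late}}(K+2rX_{uv})+o(b).$$
For a flow of size $x\le z_Jb$, apply Lemma 5 with the least $j$ such that $x\le z_jb$. This $j$ is at most $d$. Hence the expected number of late flows of size at most $z_Jb$ is $NG(\ell)\cdot o(1)=o(1)$, and they contribute $o(b)$.

For large $N$ we have $K\le4z_Jb/(1-\rho)$. By (2) and regular variation, the flows larger than $z_Jb$ contribute
$$KNG(z_Jb)+2rN\mu(z_Jb)\le\Big(\frac4{1-\rho}+\frac{2r\alpha}{\alpha-1}+o(1)\Big)z_J^{1-\alpha}\,b.$$
Since $\alpha>1$ and $z_J\to\infty$, we can choose $J$ so that this is at most $\epsilon b$ for large $N$. This proves (11). ∎

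## VIII. Conclusion and Future Work

At fixed load, the optimal mean coflow-level delay is $(1/\theta^*+o(1))\log N$ under (L), $(c(\alpha,\rho)+o(1))b_N$ under (H1), and $(1+o(1))b_N$ under (H2). The lower bounds use only the capacities of the inputs. In all three cases, the requirement that each slot carry a matching therefore costs nothing at the leading scale.

Several questions remain. We have not determined the constants when $\rho\to1$ together with $N$. For correlated light-tailed flows we proved only upper bounds. The heavy-tailed results assume Poisson arrivals, independent flows and a common port profile, and the policies use knowledge of that profile. Removing these restrictions is a natural next step.

## Appendix

### A. Proof of Lemma 1

Suppose the flows are independent, and put $m_{uv}=\mathbb Ee^{\theta X_{uv}}$. For every integer $x\ge1$, we have $e^{\theta x}\le(e^{\theta x}-1)/(1-e^{-\theta})$. Hence, for $w\in\{u,v\}$,
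$$\mathbb E\big[e^{\theta B_w};X_{uv}>0\big]\le\frac{\mathbb Ee^{\theta B_w}}{m_{uv}}\cdot\frac{m_{uv}-1}{1-e^{-\theta}}\le\frac{e^L\log m_{uv}}{1-e^{-\theta}}.$$
Sum over both choices of $w$ and over $v$, and use $\sum_v\log m_{uv}\le L$.

In the permutation-invariant case, the expectation defining $\kappa$ is the same for every input $u$. So it equals its average over the inputs. A port $w$ meets at most $B_w$ nonzero flows, so this average is at most
$$\frac1N\sum_{\text{ports }w}\mathbb E[B_we^{\theta B_w}]\le2\max_w\mathbb E[B_we^{\theta B_w}].$$
The same argument applies to the outputs. ∎

### B. Proof of Theorem 3, Part 2

Fix $\delta\in(0,1)$. Choose an integer $r\ge1/\delta$ such that $\lambda'=\lambda r/(r-1)$ satisfies $\lambda'\beta<1$. Put $\ell=\lceil(1+\delta)b\rceil$ and $K=0$.

Send every large flow to the side lane. Serve the small flows by LCB on the main slots. Each frame has $T\sim\delta b$ main slots, where $T$ is a multiple of $r-1$, and spans $Tr/(r-1)$ actual slots.

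*Large flows.* By (H2), $G(2x)\le G(x)/4$ for large $x$. So (2) gives $\mu(\ell)\le3\ell G(\ell)$. Also $NG(\ell)\le G(\ell)/G(b)\to0$. Thus $\mathbb E^\circ V=N\mu(\ell)=o(b)$, and Lemma 2 gives $\mathbb E^\circ\Theta=o(b)$.

*Small flows.* The proof of Theorem 2 uses the arrival process only through the frame counts. These are now i.i.d. with mean and variance $\lambda'T$. The theorem therefore applies with $\lambda$ and $\sigma^2$ both replaced by $\lambda'$. Converting main slots to actual slots multiplies its bound by at most $r/(r-1)$.

Take $\theta=(1-\delta)H(\ell)/\ell$, which tends to zero. By (H2), there is a fixed $m_0$ such that $\theta m\le(1-\delta)H(m)$ for all integers $m_0\le m\le\ell$. Since $G$ is constant on each interval $[m,m+1)$,
$$e^{\theta x}G(x)\le e^\theta G(x)^\delta,\qquad m_0\le x\le\ell.$$
Again by (H2), $G$ decays faster than every power, so $G^\delta$ is integrable. By (1) and dominated convergence, we may take $L=\theta(\beta+o(1))$. Then $\Delta=\theta(1-\lambda'\beta+o(1))$, and Lemma 1 gives $\kappa=O(1)$.

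Since $H(\ell)\ge\log N$, we have $\Delta T=\Omega(\log N)$. On the other hand, $G(b-1)>1/N$ and the decay of $G$ imply $\log T=o(\log N)$. Hence (6) holds for large $N$.

Finally, $(\log N)/\theta\le\ell/(1-\delta)$ and $\theta/\Delta=O(1)$. Adding the bounds for large and small flows gives
$$\limsup_N\frac{\overline W}b\le\frac r{r-1}\Big(\frac{1+\delta}{1-\delta}+2\delta\Big).$$
Let $\delta\downarrow0$ and apply Theorem 1. ∎
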